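# SHARP CONDITIONS FOR STRONGLY CONSISTENT DENSITY ESTIMATION FROM SAMPLE MOMENTS

Claude

*Autonomous unpublished manuscript*

We study two estimators of a univariate density $f$, both built from the Christoffel function of a sample of size $N$. The first ($\hat f_N$) is Capon's nonlinear counterpart of the Fejér estimator and uses $n$ trigonometric sample moments. Let $f$ be positive a.e. on the circle. Then, with probability one, $\hat f_N\to f$ a.e. if $n\to\infty$ and $n\log\log N/N\to0$, and this fails if the last ratio is bounded away from zero. The second ($f_N^*$) is a density with $n\le N$ terms, computed from the first $2n$ ordinary sample moments. The population moments need not exist. On the class of densities comparable to $(1+|t|)^{-1-\alpha}$, it is strongly consistent a.e., with a suitable bandwidth, if $n/N^{1/(1+\alpha)}\to\infty$. Otherwise no function of these moments is even weakly consistent throughout the class. An a.s. rate for $f_N^*$ at Lipschitz points is also obtained.

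*AMS subject classifications.* Primary 62G07, 60F15; Secondary 42C05, 44A60.
*Key words and phrases.* Density estimation, strong consistency, Christoffel function, sample moments, Gauss quadrature, heavy tails.

**1. Introduction.** Winter [18] found a rate of strong consistency for two estimators built on the Fejér kernel. His first, for densities on a known bounded interval, depends on the data only through a few trigonometric moments. His second requires no knowledge of the support, and he remarked that it seems to have no comparably short form. We ask how many sample moments a strongly consistent estimator can use, and how many it must use.

A standard way to recover a density from moments is the Christoffel function. Its empirical version was used in spectral analysis by Capon [4], and was proposed for density estimation by Lasserre and Pauwels [9], who proved a.s. convergence at fixed degree. The normalized population version tends to $f$ a.e. under Szegő's condition $\log f\in L_1$ [12], or under a local form of it together with regularity [8, 14]; see [3] for recent work. To let the degree $n$ grow with $N$, one usually shows that the empirical moment matrix is close to its mean [5, 17]. This calls for at least of order $n\log n$ observations, and can call for more than any power of $n$ when $f$ is not bounded below.

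We show that neither Szegő's condition nor closeness of the matrices is needed. For *every* density which is positive a.e. on the circle, the empirical Christoffel estimator $\hat f_N$ is strongly consistent a.e. when $n\to\infty$ and $n\log\log N/N\to0$. This is the condition found by Deheuvels [7] for kernel estimators, and it is sharp here too.

We then drop the assumption on the support, and find that sample moments determine the density even when they have no population values to converge to. For tails of index $\alpha$ we find exactly how many are required, by any method. For Cauchy-type tails their number must be of larger order than $N^{1/2}$.

Section 2 contains a deterministic inequality, which is applied to $\hat f_N$ in Section 3. Section 4 treats the estimator $f_N^*$ on the line, and Section 5 gives the lower bound for all estimators.

Throughout, $X,X_1,X_2,\dots$ are i.i.d. with law $\mu$ and density $f$, and $\mu_N$ is the empirical measure of $X_1,\dots,X_N$. The integers $n=n_N$ are nonrandom, $|S|$ is the Lebesgue measure of $S$, the letter $C$ denotes constants, and
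$$a_N=N^{-1}\log\log N .$$
In Sections 1–3 the observations lie in $\mathbf T=[-\pi,\pi)$, which is regarded as a circle; functions and measures on it are extended periodically.

Winter's first estimator, with $n-1$ harmonics, is
$$\tilde f_N(x)=\int_{\mathbf T}K_n(x-t)\,d\mu_N(t),\qquad K_n(t)=\frac1{2\pi n}\Big|\sum_{j=0}^{n-1}e^{ijt}\Big|^2 .$$
The Christoffel estimator lets the data choose among all nonnegative trigonometric kernels having the same height at $x$ and no larger degree:
$$\hat f_N(x)=\frac n{2\pi}\min\Big\{\int_{\mathbf T}|P(e^{it})|^2d\mu_N(t):\ \deg P<n,\ P(e^{ix})=1\Big\}.\tag{1.1}$$
Thus $\hat f_N\le\tilde f_N$. Let $e(t)$ be the column vector $(e^{ijt})_{0\le j<n}$ and $\Gamma=\int e(t)e(t)^*d\mu_N$. For $n\le N$,
$$\tilde f_N(x)=\frac{e(x)^*\Gamma e(x)}{2\pi n},\qquad \hat f_N(x)=\frac{n}{2\pi\, e(x)^*\Gamma^{-1}e(x)},$$
so both estimators use the same empirical Fourier coefficients.

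**2. Growth of the extremal polynomial.** The minimizer in (1.1) is small at most observations, but may be very large between them. We bound the effect of this near $x$.

Fix $x$ and any polynomial $P$ of degree less than $n$. By the Fejér–Riesz theorem, $1+|P|^2=|A|^2$ on the unit circle, where $A(w)=A(0)\prod_{k=1}^n(1-\zeta_kw)$ and $|\zeta_k|<1$. Put
$$H(z)=e^{-iz/2}P(e^{i(x+z/n)}),\qquad V(z)=\tfrac12\operatorname{Im}z+\log|A(e^{i(x+z/n)})| .$$
Then $V$ is harmonic for $\operatorname{Im}z\ge0$, and $V=\frac12\log(1+|H|^2)$ on $\mathbf R$. The maximum principle, applied to $1/A$, $P/A$ and $w^n\overline{P(1/\bar w)}/A(w)$, gives
$$V(z)\ge0,\qquad |H(z)|,\ |H(\bar z)|\le e^{V(z)}\qquad(\operatorname{Im}z\ge0).\tag{2.1}$$

Let $z_j$ be the zeros of $A(e^{i(x+z/n)})$, and $b_j=-\operatorname{Im}z_j>0$. Differentiate $V$ and write each resulting Poisson kernel of the disc as a periodized Poisson kernel of the half-plane. With a constant $\kappa\ge0$, this gives
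$$\partial_yV(t+iy)=\kappa+\sum_j\frac{y+b_j}{|t+iy-z_j|^2}\ \ge0 .\tag{2.2}$$
By Harnack's inequality,
$$V(t+iy)\le3V(s+iy)\qquad\text{if }|t-s|\le y.\tag{2.3}$$

For $y>0$ define
$$u(t)=V(t+i),\quad D(t)=\partial_yV(t+i),\quad \phi_y(t)=\frac1{\pi(t^2+y^2)},\quad \omega(y)=\int_{\mathbf R}\phi_yu .$$
Since $V(z+i)-\frac12\operatorname{Im}z$ is the Poisson integral of $u$,
$$V(i+iy)=y\big(\tfrac12+\omega(y)\big).\tag{2.4}$$
Our aim is to show that $\omega(y)$ is small. The first step is a form of the localization formula for the half-Laplacian; compare [10].

(2.5) LEMMA. *With $\chi=\phi_y^{1/2}$,*
$$\int\phi_yuD+\frac1{2\pi}\iint\frac{(\chi(t)u(t)-\chi(s)u(s))^2}{(t-s)^2}\,ds\,dt\le\tfrac12\omega(y)(1+\omega(y)).$$

PROOF. The function $u$ is smooth and periodic, and the Poisson representation gives
$$D(t)=\frac12-\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(t)-u(s)}{(t-s)^2}\,ds .$$
Multiply by $\chi(t)^2u(t)$, integrate, and symmetrize in $s,t$. With subscripts for arguments, the numerator becomes
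$$(u_t-u_s)(\chi_t^2u_t-\chi_s^2u_s)=(\chi_tu_t-\chi_su_s)^2-u_tu_s(\chi_t-\chi_s)^2 .$$
As $\chi(t)=\pi^{-1/2}|t+iy|^{-1}$, we have $(\chi_t-\chi_s)^2\le\pi(t-s)^2\chi_t^2\chi_s^2$. The last term therefore contributes at most $\frac12\omega(y)^2$. ∎

Let $m\ge2$ be an integer and $L\ge0$. Call an interval of length at most 1 *pinned* if it contains $m$ points, at least $1/(8m)$ apart, at which $V\le L$.

(2.6) LEMMA. *Let $d$ be a positive continuous function on $[-B,B]$ with $d(t)\le|t+iy|/10$. Suppose that pinned intervals cover at least half of $I_t=[t-d(t),t+d(t)]$ whenever $|t|\le B$. Then, with an absolute constant $C$,*
$$\min(1,\omega(y))\le\int_{|t|>B}\phi_yu+C\Big[\frac{L+m^3}y+\frac1m+\Big(\int_{-B}^B\phi_y\,d(t)\,dt\Big)^{1/2}\Big].$$

PROOF. The function $\omega$ decreases continuously to 0. Increasing $y$ preserves the hypothesis and decreases the right side. We may therefore assume $\omega(y)\le1$, so that both terms on the left of (2.5) are at most 1.

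We first show that every point $t$ of a pinned interval belongs to
$$G=\{D\ge m/5\}\cup\{u\le 3L+960m^3\}.$$
Put $\ell=1/(8m)$, and consider the disjoint open discs of radius $\ell/2$ about the $m$ points. A zero $z_j$ in one of them contributes at least $1/5$ to $D(t)$. So if $D(t)<m/5$, one of the points, say $s$, is at distance at least $\ell/2$ from all zeros. For $0\le v\le1$,
$$|t+i-z_j|\le|s+iv-z_j|+2\le(5/\ell)|s+iv-z_j| .$$
By (2.2), $\partial_yV(s+iv)\le25\ell^{-2}D(t)\le320m^3$. Hence $u(s)\le L+320m^3$, and (2.3) gives $t\in G$. From (2.5) and $\int\phi_y=1/y$,
$$\int_G\phi_yu\le\frac{3L+960m^3}y+\frac5m.\tag{2.7}$$

On the interval $5I_t$, concentric with $I_t$, we have $\frac23\le\chi/\chi(t)\le2$. Let $S_1$ consist of those $t\in[-B,B]$ for which $u\le u(t)/4$ on at least a quarter of $I_t$. For such $t$ the inner integral in (2.5) is at least $\phi_y(t)u(t)^2/(8d(t))$. By the Schwarz inequality,
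$$\int_{S_1}\phi_yu\le\Big(16\pi\int_{-B}^B\phi_y\,d(t)\,dt\Big)^{1/2}.$$

Let $S_2=[-B,B]\setminus S_1$. If $t\in S_2$ and $u(t)>4v$, then $G\cap\{u>v\}$ covers at least a quarter of $I_t$. By Vitali's lemma, $S_2\cap\{u>4v\}$ is covered by intervals $5I_t$ with these $I_t$ disjoint. Consequently
$$\int_{S_2\cap\{u>4v\}}\phi_y\le180\int_{G\cap\{u>v\}}\phi_y .$$
Integration over $v>0$ gives $\int_{S_2}\phi_yu\le720\int_G\phi_yu$, and (2.7) completes the proof. ∎

**3. Strong consistency.** We need one fact about empirical measures. It holds on the line and, for arcs, on the circle.

(3.1) LEMMA. *Let $x$ be a Lebesgue point of $f$. Almost surely there is a $C$ such that, for all large $N$ and all intervals $I$ having $x$ as an endpoint,*
$$|\mu_N(I)-\mu(I)|\le C\{a_N(|I|+a_N)\}^{1/2}.$$

PROOF. Csáki [6] proved that the empirical distribution function $G_N$ of uniform variables satisfies
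$$\sup_{a_N\le t\le1-a_N}\frac{|G_N(t)-t|}{\{a_Nt(1-t)\}^{1/2}}=O(1)\quad\text{a.s.}$$
By monotonicity, $|G_N(t)-t|\le C\{a_N(t+a_N)\}^{1/2}$ on $[0,1]$. Apply this to the uniform variables $\pm\int_x^{X_k}f$ modulo 1, and use $\mu(I)\le C|I|$. ∎

(3.2) THEOREM. *Let $f$ be any density which is positive a.e. on $\mathbf T$.*

(a) *If $n\to\infty$ and $n\log\log N/N\to0$, then with probability one $\hat f_N\to f$ almost everywhere and in $L_1(\mathbf T)$.*

(b) *If $\liminf n\log\log N/N>0$, then with probability one $\liminf\hat f_N<f$ almost everywhere.*

PROOF OF (a). By Fubini's theorem it suffices to prove a.s. convergence at almost every fixed $x$. Convergence in $L_1$ then follows from $\int\hat f_N\le1$, which gives $\int|\hat f_N-f|\le2\int(f-\hat f_N)^+$.

*Choice of $x$.* For $\gamma,s_0>0$ put $E=\{f\ge\gamma\}$. Let $F$ be the closed set of points $t$ such that $E$ covers at least 99 percent of $[t-s,t+s]$ for every $s\le s_0$. By the density theorem, countably many such sets $F$ cover almost all of $\mathbf T$. By Marcinkiewicz's theorem ([13], Chapter I, §2), almost every $x\in F$ satisfies $\operatorname{dist}(x+v,F)=o(|v|)$ as $v\to0$, and
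$$J(\rho):=\int_{-\rho}^\rho\frac{\operatorname{dist}(x+v,F)}{v^2}\,dv\to0\qquad(\rho\to0).$$
Fix such an $x$ which is also a Lebesgue point of $f$. Let $P$ be a minimizer in (1.1), and use the notation of Section 2.

*Upper bound.* Put $\sigma_N(I)=n\mu_N(x+I/n)$. By (3.1), almost surely $\sigma_N\to f(x)\,dt$ vaguely, and $\sigma_N[-r,r]\le Cr$ for $1\le r\le\pi n$. The functions $n^{-1}K_n(t/n)$ are bounded by $C/(1+t^2)$ for $|t|\le\pi n$. They converge locally uniformly to the probability density $2\sin^2(t/2)/(\pi t^2)$. Hence
$$\frac1{2\pi}\int_{[-\pi n,\pi n)}|H|^2d\sigma_N=\hat f_N(x)\le\tilde f_N(x)\to f(x)\quad\text{a.s.}\tag{3.3}$$

*A global estimate.* The set $S=\{t\in\mathbf T:|P(e^{it})|>1\}$ is a union of at most $n$ arcs, and $\mu_N(S)=O(1/n)$ by (3.3). Such unions cut out at most $2\sum_{k\le2n}\binom{2N}k=e^{o(N)}$ subsets of $2N$ points. By the Vapnik–Chervonenkis inequality [16], the probability that $|\mu_N-\mu|$ exceeds $\varepsilon$ on one of them is at most $e^{o(N)-N\varepsilon^2/8}$. Thus $\mu(S)\to0$ a.s., and $|S|\to0$ because $f>0$ a.e.

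Put $U(t)=\log|A(e^{it})|$ and $\bar U=\log|A(0)|$. Then $U-\bar U=\sum_k\log|1-\zeta_ke^{it}|$ has mean zero and $L_2$ norm at most $Cn$. Since $U\le1$ off $S$,
$$(2\pi-|S|)\bar U=\int_{\mathbf T\setminus S}U+\int_S(U-\bar U)\le2\pi+Cn|S|^{1/2}=o(n).$$
The function $u$ has period $2\pi n$ and mean $\frac12+\bar U$. Therefore, for all $\rho,y>0$,
$$\int_{|t|>\rho n}\phi_yu\le C_\rho(1+\bar U)/n\to0\quad\text{a.s.}\tag{3.4}$$

*Occupied cells.* Fix $m\ge2$. For integers $b,j$, divide the line into *blocks* of length $2^{-b}$, starting at $x$. Divide each block into $4m$ *cells* of length $\ell_0=2^{-b}/(4m)$, and number the cells by the integers, starting at $x$. Only cells within distance 3 of $x$ are used.

Call a cell *full* if it contains at least $2^j\gamma\ell_0/4$ of $X_1,\dots,X_{2^j}$. Call it *defective* if $E$ covers at least half of it but it is not full. Chernoff's bound, applied to their union, shows that $q$ given cells are all defective with probability at most $e^{-qM}$, where $M=\gamma2^{j-b}/(64m)$.

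Consider the event that some run of $p$ consecutive cells, starting at an index of modulus at most $p^2$, has more than $p/100$ defective members. For large $M$ its probability is at most
$$\sum_{p\ge1}3p^22^pe^{-pM/100}\le Ce^{-M/100}.$$
This is summable over the pairs $(b,j)$ with $2^{j-b}\ge\Lambda\log j$, $j\ge2$, if $\Lambda$ is large. Now choose $b,j$ by
$$n\le2^b<2n,\qquad 2^j\le N<2^{j+1}.$$
Since $na_N\to0$, the Borel–Cantelli lemma shows that, almost surely, there is no such run when $N$ is large.

*Pinned intervals.* Pass to the coordinate $t$ of the point $x+t/n$. Blocks now have length at most 1, and cells have length between $1/(8m)$ and $1/(4m)$. A full cell has $\sigma_N$-measure at least $\gamma/(64m)$. By (3.3) it contains a point where $V\le L$, with $L$ depending only on $m,\gamma,f(x)$. Taking every second full cell, we see that a block with at least $2m$ full cells is pinned.

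Take $\rho<\min(1,s_0)$ so small that $\operatorname{dist}(x+v,F)\le|v|/2000$ for $|v|\le\rho$. Put $B=\rho n$ and
$$d(t)=100\big\{n\operatorname{dist}(x+t/n,F)+(1+|t|)^{1/2}\big\}.$$
For $|t|\le B$ we have $d(t)\le|t+iy|/10$ once $y$ exceeds an absolute constant, and $d(t)\le ns_0$ once $N$ is large.

The interval $I_t$ contains an interval of radius $0.99\,d(t)$ centered in $F$, so $E$ covers at least 98 percent of $I_t$. Cells less than half covered by $E$ thus take up at most 4 percent of it. The blocks contained in $I_t$ cover all but at most 1 percent. Their cells form a run of the kind considered above, because $d(t)^2\ge|t|$, so defective cells take up at most 1 percent. Blocks with fewer than $2m$ full cells therefore take up at most 10 percent, and (2.6) applies.

Since $\int_{-B}^B\phi_y\,d(t)\,dt\le C(J(\rho)+y^{-1/2})$, we get from (3.4)
$$\limsup_N\min(1,\omega(y))\le C\Big[\frac{L+m^3}y+\frac1m+(J(\rho)+y^{-1/2})^{1/2}\Big].$$
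Let $y\to\infty$, then $m\to\infty$ and $\rho\to0$. By (2.4), almost surely,
$$\limsup_{y\to\infty}\ \limsup_N\ V(iy)/y\le\tfrac12 .\tag{3.5}$$

*Lower bound.* We finish by passing to an entire function, as in Lubinsky's method [11]. By (2.1)–(2.3), $\log|H(z)|\le3V(iy)$ for $|z|\le y$. So, along a subsequence realizing $\liminf\hat f_N(x)$, the functions $H$ converge locally uniformly to an entire function $H_\infty$ of exponential type. It satisfies
$$|H_\infty(0)|=1,\qquad\limsup_{y\to\infty}y^{-1}\log|H_\infty(\pm iy)|\le\tfrac12 .$$
By (3.3) and vague convergence,
$$\frac{f(x)}{2\pi}\int_{\mathbf R}|H_\infty|^2\le\liminf\hat f_N(x)<\infty.$$
We may assume $f(x)>0$. By the Paley–Wiener theorem, $H_\infty(t)=\int_{-1/2}^{1/2}\psi(s)e^{ist}ds$ with $\psi\in L_2$. Hence
$$1=|H_\infty(0)|^2\le\int|\psi|^2=\frac1{2\pi}\int|H_\infty|^2,$$
and $\liminf\hat f_N(x)\ge f(x)$. With (3.3), this proves (a).

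PROOF OF (b). Let $x$ be a Lebesgue point with $f(x)>0$, and let $N_j=(j!)^2$. Write $\tilde f_{N_j}(x)=Y_j+Z_j$, where $Y_j$ is the contribution of the first $N_{j-1}$ observations. The $Z_j$ are independent. Also $\mathbf EY_j=O(j^{-2})$, so $Y_j\to0$ a.s.

Let $A_j$ be the event that no observation entering $Z_j$ is within $\varepsilon/n$ of $x$. Since $N_j/n=O(\log j)$, for a small fixed $\varepsilon$ and large $j$,
$$\mathbf P(A_j)\ge\exp(-3\varepsilon f(x)N_j/n)\ge j^{-1/2}.$$
Moreover $\mathbf E(Z_j\mid A_j)\to(1-3\beta)f(x)$, where $3\beta>0$ is the mass on $[-\varepsilon,\varepsilon]$ of the limiting kernel used for (3.3). By Markov's inequality, $\mathbf P[Z_j\le(1-\beta)f(x)]\ge\beta j^{-1/2}$ for large $j$. The second Borel–Cantelli lemma and $\hat f_N\le\tilde f_N$ give the result. ∎

**4. The estimator $f_N^*$.** Now let $f$ be any density on $\mathbf R$, and let $n\le N$. The Gauss quadrature of the sample is the unique probability measure $\tau_N=\sum_{j=1}^nw_j\delta_{\xi_j}$ having the same moments as $\mu_N$ up to order $2n-1$. Its weights are the values of the algebraic Christoffel function of $\mu_N$ at the nodes [1]. With the Jackson kernel $k(t)=\frac3{2\pi}(\sin t/t)^4$ and a bandwidth $h=h_N$, define
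$$f_N^*(x)=\sum_{j=1}^n\frac{w_j}h\,k\Big(\frac{x-\xi_j}h\Big).\tag{4.1}$$
This is a probability density with $n$ terms, and a function of the first $2n-1$ sample moments. Let $f_N^\circ$ be the ordinary kernel estimator, obtained by replacing $\tau_N$ with $\mu_N$.

Quadrature of estimated moments has been used for Gaussian mixtures [19], and matching of Fourier coefficients has been used to shorten kernel estimators on a bounded domain [15]. In our setting the sample moments may be dominated by a few extreme observations. Each of these turns out to cost only a bounded number of moments.

(4.2) LEMMA. *Suppose that at most $n/8$ observations lie outside $[x-R,x+R]$, and that $125R/n\le h\le R$. Then $|f_N^*(x)-f_N^\circ(x)|\le Ch^3/R^4$, with an absolute constant $C$.*

PROOF. Take $x=0$ and put $\Delta(z)=\int(t-z)^{-1}d(\tau_N-\mu_N)(t)$. If $Q$ is a real polynomial of degree less than $n$, the matching of moments gives
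$$Q(z)^2\Delta(z)=\int\frac{Q(t)^2}{t-z}\,d(\tau_N-\mu_N)(t).$$
This yields a bound which is classical in the moment problem [1]:
$$|\Delta(z)|\le\frac{2\int Q^2d\mu_N}{|\operatorname{Im}z|\,|Q(z)|^2}.$$

Choose a multiple $r$ of $\pi h$ in $[R,5R]$. For $z=a+iy$ with $|a|\le r$ and $0<|y|\le r$, take
$$Q(t)=T_{2p}\Big(\frac{t-a}{2r}\Big)\prod_{|X_k-a|>2r}\Big(1-\frac{(t-a)^2}{(X_k-a)^2}\Big),\qquad p=\lfloor n/4\rfloor,$$
where $T_{2p}$ is the Chebyshev polynomial. The product has at most $n/8$ factors, so $\deg Q<n$. We have $|Q|\le1$ at every observation, while
$$|Q(z)|^2\ge\cosh^2\big(2p\operatorname{arsinh}(y/2r)\big)\ge\tfrac14e^{n|y|/(25R)}.$$
Hence $|\Delta(z)|\le8|y|^{-1}e^{-5|y|/h}$.

The entire function $k_h(z)=h^{-1}k(z/h)$ vanishes at $\pm r$. By Cauchy's formula on the boundary of the square $|a|,|y|\le r$,
$$\int_{|t|<r}k_h\,d(\tau_N-\mu_N)=-\frac1{2\pi i}\oint k_h(z)\Delta(z)\,dz .$$
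On the vertical sides $|k_h|\le h^3r^{-4}\sinh^4(y/h)$, and on the horizontal sides $|k_h|\le h^3r^{-4}e^{4r/h}$. So the contour integral is $O(h^3r^{-4})$. Finally, $k_h(t)\le h^3r^{-4}$ for real $|t|\ge r$. ∎

Say that $f$ is *Lipschitz at* $x$ if $f(t)-f(x)=O(|t-x|)$ as $t\to x$.

(4.3) THEOREM. *Let $f$ be any density on $\mathbf R$. Suppose that $n\le N$, $n/\log N\to\infty$, $h\to0$, $h/a_N\to\infty$, $nh\to\infty$, and*
$$N\,\mathbf P[|X|>nh/250]\le n/16\qquad\text{for large }N.$$
*Then $f_N^*(x)\to f(x)$ a.s. at every Lebesgue point $x$. If $f$ is Lipschitz at $x$, then*
$$f_N^*(x)-f(x)=O\big(h+(a_N/h)^{1/2}\big)\quad\text{a.s.}$$

PROOF. Put $R=nh/125$; eventually $|x|\le R/2$. The probability that more than $n/8$ observations exceed $R/2$ in modulus is at most $e^{-n/48}$, which is summable. By (4.2), $f_N^*(x)-f_N^\circ(x)=O(h^3)$ a.s.

Integration by parts and (3.1) give
$$|f_N^\circ(x)-\mathbf Ef_N^\circ(x)|\le\frac Ch\int|k'(t)|\{a_N(h|t|+a_N)\}^{1/2}dt=O\big((a_N/h)^{1/2}\big).$$
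Since $k(t)\le C(1+|t|)^{-4}$, the bias of $f_N^\circ$ tends to zero at Lebesgue points and is $O(h)$ at Lipschitz points. ∎

Suppose in particular that $\mathbf P[|X|>t]=O(t^{-\alpha})$ for some $\alpha>0$, and put
$$\theta_N=(N/n^{1+\alpha})^{1/\alpha}.$$
If $\theta_N\to0$, the hypotheses hold with $h=C\theta_N+a_N^{1/3}$, where $C$ is large enough in terms of the tail bound. At Lipschitz points we then have
$$f_N^*(x)-f(x)=O\big(\theta_N+(\log\log N/N)^{1/3}\big)\quad\text{a.s.}\tag{4.4}$$
Thus $n\asymp N^{(3+\alpha)/(3+3\alpha)}$ moments suffice for the rate $(\log\log N/N)^{1/3}$. As $\alpha\to\infty$ the exponent tends to the value $\frac13$ used in [18].

**5. The number of moments.** We now show that the role of $\theta_N$ is not a defect of Gauss quadrature. Small displacements of the other observations can conceal a change in one of them. The displacements are found by Lagrange interpolation.

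Put $\delta=1/200$. Call a symmetric set $\mathcal J\subset\{-\nu,\dots,\nu\}$ *ample* if it contains all $k$ with $|k|\le\nu^{3/4}$ and if, for every $s\le\nu$, the number $M(s)$ of positive integers $j\le s$ outside $\mathcal J$ is at most $s^2/(4\nu)$. An ample set has more than $\nu$ elements.

(5.1) LEMMA. *Let $\nu$ be large and $\mathcal J$ ample. Let $\ell_k$ be the fundamental Lagrange polynomials for real nodes $x_k$, $k\in\mathcal J$, with $|x_k-k|\le\delta$. For complex $|z|\le\nu^{1/4}$,*
$$|\ell_k(z)|\le C\nu^{8\delta}e^{\pi|\operatorname{Im}z|}\,\frac{e^{-k^2/(4\nu)}}{1+|z-k|}.$$

PROOF. As $\ell_k$ has real zeros, it suffices to bound it at $w=\operatorname{Re}z+i(1+|\operatorname{Im}z|)$. Note that $|w-k|\ge(1+|z-k|)/2$.

For the full set of integer nodes $-\nu,\dots,\nu$, the fundamental polynomial has modulus
$$\frac{|w|}{|w-k|}\prod_{j=1}^\nu\Big|1-\frac{w^2}{j^2}\Big|\cdot\frac{\nu!^2}{(\nu+k)!(\nu-k)!}\le\frac{Ce^{\pi|\operatorname{Im}z|}}{|w-k|}\,e^{-k^2/(2\nu)},$$
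by the product formula for the sine.

Removing the pairs $\pm j\notin\mathcal J$ multiplies this by
$$\prod_{0<j\le\nu,\ j\notin\mathcal J}\frac{|k^2-j^2|}{|w^2-j^2|}\le C\exp\Big(2\int_0^{|k|}\frac{M(s)}s\,ds\Big)\le Ce^{k^2/(4\nu)} .$$

Finally, moving the remaining nodes from $j$ to $x_j$ multiplies it by at most
$$\exp\sum_{j\in\mathcal J,\ j\ne k}\Big(\frac\delta{|w-j|}+\frac{3\delta}{|k-j|}\Big)\le C\nu^{8\delta}.\qquad∎$$

Given $\alpha>0$, fix an integer $r>13(1+\alpha)$ and put
$$G(z)=\exp\big(i\pi rz-(1-iz)^{1/2}\big),\qquad g(t)=\operatorname{Re}G(t)\quad(t\in\mathbf R).$$
In the closed upper half-plane $G$ is analytic, and
$$|G(z)|\le\exp\big(-\pi r\operatorname{Im}z-(|z|/2)^{1/2}\big).\tag{5.2}$$
So $\int t^jg(t)\,dt=0$ for all $j\ge0$, as in Stieltjes's examples of indeterminate moment problems [1].

(5.3) THEOREM. *Let $f_0$ be a density with $f_0(t)\ge c(1+|t|)^{-1-\alpha}$ on $\mathbf R$, where $c,\alpha>0$. There are $c_0,\varepsilon>0$, depending only on $c$ and $\alpha$, with the following property. If*
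$$N^{-1/2}\le h\le\min(1,c_0\theta_N),$$
*then $f_1(t)=f_0(t)+\varepsilon hg(t/h)$ is a density with $\frac12\le f_1/f_0\le\frac32$. The total variation distance between the joint laws of the first $2n$ sample moments under $f_0$ and $f_1$ tends to zero as $N\to\infty$, uniformly in such $n$ and $h$.*

PROOF. The first assertion follows from (5.2) for small $\varepsilon$. For the second we combine Lindeberg's replacement method with splitting and integration by parts; compare [2], where the dimension is fixed.

Increasing $n$ can only increase the distance, so take the largest $n$ allowed by $h\le c_0\theta_N$, where $c_0\le1$. Then $\nu=2n$ lies between a positive multiple of $N^{1/(1+\alpha)}$ and $2N$. Divide the observations by $h$. Their densities become $p_0(t)=hf_0(ht)$ and $p_1=p_0+\varepsilon h^2g$. Put $\Phi(t)=(t,t^2,\dots,t^\nu)$.

Replacing the observations one at a time, it suffices to prove
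$$\int g(t)\,\mathbf E\psi(S+\Phi(t))\,dt=o(1/N)\tag{5.4}$$
uniformly over smooth, compactly supported, real $\psi$ with $|\psi|\le1$. Here $S$ is the sum of $\Phi$ over $N-1$ independent variables, each with density at least $p_0/2$.

*Labels.* Let $\beta(t)=\delta^{-1}\cos^2(\pi t/2\delta)$ on $[-\delta,\delta]$, and zero elsewhere. This density has finite Fisher information. For $|k|\le\nu$ put
$$k^*=\max(|k|,\nu^{3/4}),\qquad q_k=\frac{8r\nu}{Nk^*}.$$
If $|t-k|\le\delta$ and $N$ is large, then
$$Np_0(t)\ge c\,3^{-1-\alpha}\min\big(Nh,\ Nh^{-\alpha}(k^*)^{-1-\alpha}\big)\ge c\,6^{-1-\alpha}c_0^{-\alpha}\,\nu/k^* .$$
For small $c_0$ it follows that $\sum_kq_k\beta(t-k)\le p_0(t)/2$. Each variable can therefore be generated as follows. With probability $q_k$ it receives the label $k$ and is drawn from $\beta(\cdot-k)$. Otherwise it is unlabelled and is drawn from the remaining density.

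Form $r$ disjoint groups of at least $N/(2r)$ variables each. Call a group *good* if

- every label with $|k|\le\nu^{3/4}$ occurs in it at least $m=\lfloor\nu^{1/4}\rfloor$ times, and
- the set $\mathcal J$ of those $k$ for which both $k$ and $-k$ occur is ample.

The expected number of occurrences of $k$ is at least $4\nu/k^*$. So the first requirement fails with probability at most $3\nu\exp(-\nu^{1/4}/4)$. For an integer $s\in(\nu^{3/4},\nu]$ and $d=\lceil s^2/(4\nu)\rceil$,
$$\mathbf P[M(s)\ge d]\le\binom{2s}de^{-4d\nu/s}\le\Big(\frac{8e\nu}se^{-4\nu/s}\Big)^d\le2^{-\sqrt\nu/4}.$$
Thus all groups are good, except with probability $o(1/N)$. From now on we condition on labels for which they are good.

*One group.* Let $W$ be the sum of $\Phi$ over a group. Select one of its variables $x_k$ for each label $k\in\mathcal J$. The components of $\Phi'$ have degree less than $\nu$, so $\Phi'(z)=\sum_k\ell_k(z)\Phi'(x_k)$. Write $\partial_v=\sum_jv_j\partial_j$ for $v\in\mathbf C^\nu$. For any smooth bounded $\varphi$ with bounded derivatives, integration by parts in the $x_k$ gives
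$$\mathbf E\,\partial_{\Phi'(z)}\varphi(W)=-\mathbf E\Big[\varphi(W)\sum_{k\in\mathcal J}Z_k\Big],\tag{5.5}$$
where
$$Z_k=\ell_k(z)\Big\{\frac{\beta'}\beta(x_k-k)-\sum_{j\in\mathcal J,\ j\ne k}\frac1{x_k-x_j}\Big\}.$$
Each $Z_k$ has mean zero given the other nodes. For $|z|\le\nu^{1/4}$, (5.1) gives
$$\Big\|\sum_{|k|\le\nu^{3/4}}Z_k\Big\|_2\le C\nu^{8\delta}(\log\nu)^2e^{\pi|\operatorname{Im}z|},\qquad\Big\|\sum_{|k|>\nu^{3/4}}Z_k\Big\|_2\le C\nu^2e^{-\sqrt\nu/4}e^{\pi|\operatorname{Im}z|}.$$

Make $m$ selections which use different variables for the labels $|k|\le\nu^{3/4}$ and the same variables for the other labels. Average (5.5) over them. Given the shared variables, the $m$ sums of the first kind are independent and centered, so averaging divides their bound by $m^{1/2}$. As $\frac18-8\delta>\frac1{12}$, for large $N$
$$|\mathbf E\,\partial_{\Phi'(z)}\varphi(W)|\le\nu^{-1/12}e^{\pi|\operatorname{Im}z|}\|\varphi\|_\infty .$$
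Put $B=(\log N)^3$. Integrating along the segment from 0 to $z$, we obtain
$$|\mathbf E\,\partial_{\Phi(z)}\varphi(W)|\le\nu^{-1/13}e^{\pi|\operatorname{Im}z|}\|\varphi\|_\infty,\qquad|z|\le B.\tag{5.6}$$

*All groups.* Put $\Psi(v)=\mathbf E\psi(S+v)$. The groups are independent, and (5.6) applies to translates of $\varphi$. Using a different group for each derivative gives
$$\|\partial_{\Phi(z)}^j\Psi\|_\infty\le\big(\nu^{-1/13}e^{\pi|\operatorname{Im}z|}\big)^j,\qquad j\le r,\ |z|\le B .$$
Hence $Q(z)=\sum_{j<r}\partial_{\Phi(z)}^j\Psi(0)/j!$ is a real polynomial in $z$ with $|Q(z)|\le3e^{\pi r|\operatorname{Im}z|}$ for $|z|\le B$. By Taylor's theorem and the choice of $r$, for real $|t|\le B$,
$$|\Psi(\Phi(t))-Q(t)|\le\nu^{-r/13}=o(1/N).$$

Move the integral of $GQ$ from $[-B,B]$ to the upper semicircle. By (5.2),
$$\Big|\int_{-B}^BgQ\Big|\le3\pi Be^{-(B/2)^{1/2}}=o(1/N).$$
Also $\int_{|t|>B}|g|=o(1/N)$. This proves (5.4). ∎

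Let $\mathcal F_\alpha$ be the class of densities lying between two positive multiples of $(1+|t|)^{-1-\alpha}$.

(5.7) COROLLARY. *For $\alpha>0$ and $1\le n\le N$, the following are equivalent.*

(i) *$n/N^{1/(1+\alpha)}\to\infty$.*

(ii) *Some estimator depending only on the first $2n$ sample moments converges a.s. to $f(x)$ at almost every $x$, for every $f\in\mathcal F_\alpha$.*

(iii) *The same holds with convergence in probability.*

PROOF. Condition (i) says that $\theta_N\to0$. Then (4.3), with $h=\theta_N^{1/2}+a_N^{1/3}$, gives (ii), and (ii) implies (iii).

If (i) fails, $\theta_N$ is bounded below along a subsequence. There (5.3) applies to any $f_0\in\mathcal F_\alpha$ with a fixed $h$. The resulting fixed density $f_1$ is in $\mathcal F_\alpha$. It differs from $f_0$ outside a discrete set, since $g$ is analytic and not identically zero. As the laws of the moments merge along the subsequence, no estimator is consistent for both. ∎

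Theorem (5.3) also bears on the rate (4.4). Let $a_N^{1/3}\le\theta_N\le1$, let $f_0\in\mathcal F_\alpha$ be Lipschitz, and take $h=c_0\theta_N$. The densities $f_1$ then have bounded Lipschitz constants and a common tail bound, and $f_1(0)-f_0(0)=\varepsilon h/e$. Under one of $f_0,f_1$, any estimator based on the first $2n$ sample moments errs at 0 by at least $\varepsilon h/(2e)$ with probability at least $\frac12-o(1)$. So the term $\theta_N$ cannot be improved uniformly over such densities.

The sample moments have been treated throughout as exact real numbers. The lower bound therefore does not rest on rounding, and no claim is made about the numerical stability of computing $f_N^*$ from raw power sums.
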